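# Globally Optimal Training of Deep Generalized Polynomial Neural Networks up to the Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a neural network is a non-convex problem, and global guarantees are rare. Gautier, Nguyen and Hein obtained one for generalized polynomial networks with nonnegative weights and one or two hidden layers. Their spectral radius condition becomes more restrictive as the width, the number of classes or the scale of the data grows. We replace it by a single inequality $\sigma\le1$, which involves only the exponents of the activations and of the norm constraints. Under this inequality, at any depth, the training problem has a unique maximizer, and a nonlinear spectral method with averaged outputs converges to it linearly from every positive starting point. The inequality cannot be weakened for one hidden layer, nor for deeper networks with a nonlinear unit in each hidden layer. We also show that the earlier condition keeps the training loss bounded away from zero, whereas ours does not.

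## 1 Introduction

Even very small neural networks are NP-hard to train [12], so an efficient method with a global guarantee has to exploit some structure. For one hidden layer with activations of degree two, such structure is provided by a semidefinite reformulation [1]. Gautier, Nguyen and Hein [5] (see also [8]) use positivity instead. They allow real powers as activations, take nonnegative data, and constrain nonnegative weights to $\ell_p$-spheres. They prove that a fixed point iteration converges linearly to the unique global optimum if a certain matrix $A$ has spectral radius $\rho(A)<1$.

This hypothesis forces the exponents $p$ to grow with the width, the number of classes and the size of the inputs. The authors of [5] suspect that their bounds are not tight, and they leave general depth to future work. We know of no later improvement of their theorem. Subsequent applications of nonlinear Perron–Frobenius theory to networks, such as [10, 13], concern fixed points of the network itself.

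More is known for homogeneous objectives. Steinberg [14] observed that the substitution $z=x^p$ turns the computation of certain norms of nonnegative matrices into a concave problem; see also [9]. For nonnegative tensors with block degrees $\nu_i$, Gautier, Tudisco and Hein [6] prove a Perron–Frobenius theorem under a condition that amounts to $\sum_i\nu_i/p_i\le1$. Chu and Li [3] analyze multiplicative updates for log-homogeneous functions on a simplex, using a two-sided Hessian inequality and Bregman divergences. These results do not cover the training problem, because the cross-entropy loss destroys both homogeneity and the order-preserving property of the gradient.

We show that the loss nevertheless has no effect on the admissible exponents. Our proof uses Steinberg's substitution and a Hessian inequality related to that of [3]. Our algorithm combines the Baum–Eagon update [2] with an averaging of the outputs, which is an entropic dual step of the kind used in primal–dual methods for logistic regression [4]. The contributions are the threshold at arbitrary depth, its sharpness, and a Lyapunov function that gives a global linear rate for the coupled iteration.

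## 2 Main result

We use the model and objective of [5], with any number $N\ge1$ of hidden layers. The training data are $(x^i,y_i)\in\mathbb R^d_+\times[K]$ for $i\in[n]$, where $K\ge2$. Layer $j$ has $n_j$ units with exponents $\alpha^{(j)}_l\ge1$. The network is

$$h^{(0)}=x,\qquad h^{(j)}_l=\Big(\sum_m u^{(j)}_{lm}h^{(j-1)}_m\Big)^{\alpha^{(j)}_l},\qquad f_r(x)=\sum_l w_{rl}\,h^{(N)}_l .$$

We collect the weights in $\theta=(w_1,\dots,w_K,u^{(1)},\dots,u^{(N)})\in\mathbb R^D$. Each of these $K+N$ blocks $b$ has an exponent $p_b\in(1,\infty)$ and a radius $\rho_b>0$, namely $(p_w,\rho_w)$ for $w_r$ and $(p_j,\rho_j)$ for $u^{(j)}$. A coordinate $\nu$ inherits the values $p_\nu,\rho_\nu$ of its block, and $\bar\rho=\max_b\rho_b$. With entrywise norms, let

$$S_+=\{\theta\in\mathbb R^D_+ : \|\theta_b\|_{p_b}=\rho_b\text{ for all }b\},$$

and let $S_{++}$ be the set of its strictly positive points. For the loss $L(y,f)=-f_y+\ln\sum_re^{f_r}$ and $\epsilon>0$, the problem is

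$$\max_{\theta\in S_+}\Phi(\theta),\qquad \Phi(\theta)=\frac1n\sum_{i=1}^n\Big[-L\big(y_i,f(x^i)\big)+\sum_{r=1}^Kf_r(x^i)\Big]+\epsilon\sum_\nu\theta_\nu. \tag{1}$$

A point of $S_{++}$ is *critical* if, within each block, $\partial\Phi/\partial\theta_\nu$ is proportional to $\theta_\nu^{p_\nu-1}$. With $a_j=\|\alpha^{(j)}\|_\infty$, define

$$\sigma=\frac1{p_w}+\sum_{j=1}^N\frac{a_ja_{j+1}\cdots a_N}{p_j}. \tag{2}$$

For one hidden layer, $\sigma=1/p_w+\|\alpha\|_\infty/p_1$.

To describe the algorithm, let $F(\theta)\in\mathbb R_+^{n\times K}$ have entries $F_{ir}=f_r(x^i)$, and write $\langle X,Y\rangle_n=\frac1n\sum_{i,r}X_{ir}Y_{ir}$. For $g\in\mathbb R^{n\times K}$ set

$$s_{ir}(g)=\frac{e^{g_{ir}}}{\sum_qe^{g_{iq}}},\qquad c_{ir}(g)=1+\delta_{y_ir}-s_{ir}(g),\qquad P_g(\theta)=\langle c(g),F(\theta)\rangle_n+\epsilon\sum_\nu\theta_\nu .$$

Then $0<c_{ir}<2$ and $\sum_rc_{ir}=K$. If $g=F(\theta)$, the gradients of $P_g$ and $\Phi$ agree at $\theta$. Define $T_g:S_{++}\to S_{++}$ by

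$$T_g(\theta)_\nu=\rho_b\left(\frac{\theta_\nu\,\partial P_g/\partial\theta_\nu}{\sum_{\mu\in b}\theta_\mu\,\partial P_g/\partial\theta_\mu}\right)^{1/p_b}\qquad(\nu\in b).$$

Starting from $\theta^0\in S_{++}$ and $g^0=F(\theta^0)$, we iterate

$$\theta^{k+1}=T_{g^k}(\theta^k),\qquad g^{k+1}=(1-\eta)g^k+\eta F(\theta^{k+1}). \tag{3}$$

Each step costs one forward and one backward pass through the data.

**Theorem 1.** *Let the depth, widths, radii, data and $\epsilon>0$ be arbitrary. Let $M>0$ be an upper bound for the entries of $F$ on $S_+$.*

*(i) If $\sigma\le1$, then $\Phi$ has exactly one critical point $\theta^*\in S_{++}$. It is the unique global maximizer of (1), and there is no other local maximizer.*

*(ii) If $\sigma<1$ and $0<\eta\le\dfrac{1-\sigma}{1+3M}$, then for every $\theta^0\in S_{++}$ the iterates (3) satisfy*

$$\|\theta^k-\theta^*\|_2\le R\,(1-\eta)^{k/2}\qquad\text{for all }k\ge0,$$

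*where, with $\kappa=\max_\nu p_\nu\ln(\rho_\nu/\theta^0_\nu)$,*

$$R^2=\frac{2\bar\rho}{\epsilon}\Big[(KM+\epsilon D\bar\rho)(1+\kappa)+\frac{2M}{\sigma\eta}\Big].$$

*(iii) If $\sigma=1$, then (ii) holds with $\sigma$ replaced by some $\sigma_*\in(0,1)$, which depends on the problem but not on $\theta^0$.*

The next theorem shows that the threshold is sharp.

**Theorem 2.** *Fix $N$, $K$ and exponents $p_w,p_j,a_j$ with $\sigma>1$.*

*(i) If all $a_j>1$, there are data, radii and a network with $\alpha^{(j)}=(a_j,1)$ such that, for all sufficiently small $\epsilon$, problem (1) has a local maximizer in $S_{++}$ that is not global.*

*(ii) If $N=1$ and $a_1=1$, there is an instance that has several global maximizers for all sufficiently small $\epsilon$.*

Thus, for one hidden layer, uniqueness and global convergence hold for all instances with given exponents if and only if $\sigma\le1$. The same is true at every depth if no hidden layer is purely linear. We make no claim of necessity for deep networks that contain such a layer.

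**Comparison with the spectral radius condition:** The hypothesis $\rho(A)<1$ implies $\sigma<1$, for each of the matrices in Theorems 1, 4 and 5 of [5]. Put $m_b=1$ for $b=w_1$ and $m_b=a_j\cdots a_N$ for $b=u^{(j)}$. By inspection, the principal submatrix $A'$ on these blocks satisfies

$$A'_{bb'}\ge\frac{2(m_{b'}-\delta_{bb'})}{p_b-1}.$$

If $\sigma\ge1$, the vector $v_b=1/p_b$ gives $(A'v)_b\ge2(\sigma-1/p_b)/(p_b-1)\ge2v_b$. Hence $\rho(A)\ge\rho(A')\ge2$ by the Collatz–Wielandt bound [7, §8.1].

The converse fails by an unbounded margin. The $K\times K$ output block of $A$ has constant entries $4M/(p_w-1)$, where $M$ is the output bound called $\xi_1$ or $C_w$ in [5]. So $\rho(A)<1$ requires

$$4KM<p_w-1. \tag{4}$$

For example, take ten classes, one layer of 100 units with exponents at most 4, unit radii and $\max_i\|x^i\|_1=1$. Theorem 1 of [5] needs $p_w>4001$, whereas $p_w=p_1=6$ already gives $\sigma\le5/6$.

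Iteration (3) differs from the iteration of [5]. Section 5 shows that the latter can be unstable in the larger range. Where the theorem of [5] applies, its rate may be better than ours.

**Choice of $\eta$:** For $\sigma<1$ no tuning is needed. An admissible $M$ is obtained from one forward pass with every weight set to the radius of its block. With $\eta=(1-\sigma)/(1+3M)$, accuracy $\tau<R$ is reached after

$$\Big\lceil\frac{2(1+3M)}{1-\sigma}\ln\frac R\tau\Big\rceil$$

steps. If $\theta^0$ is constant on each block, then $\kappa\le\ln D$. For given $M$ and $\sigma$, this count is independent of $n$ and logarithmic in $K$, $D$ and $1/\epsilon$.

**Proof strategy:** We work in the coordinates

$$t_\nu=p_\nu\ln(\theta_\nu/\rho_\nu),$$

in which $S_{++}$ is given by $\sum_{\nu\in b}e^{t_\nu}=1$ for every block. Section 3 introduces a class of functions that are log-convex in $t$ and concave in $e^{\sigma t}$. If the outputs belong to this class, concavity gives uniqueness. For convergence, we measure the errors in $\theta^k$ and $g^k$ by two Bregman divergences. Each half of (3) contracts one of them up to a cross term, and the two cross terms cancel. Section 4 verifies the assumption for networks and proves Theorem 2.

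## 3 From the optimization problem to a Lyapunov function

In this section $F:\mathbb R^D_+\to\mathbb R_+^{n\times K}$ is any $C^1$ map. Functions of $\theta>0$ are also regarded as functions of $t$, and **$\nabla$ and $\partial_\nu$ always refer to $t$**. The first lemma is essentially Lemma 1 of [5].

**Lemma 1.** *Every local maximizer of $\Phi$ on $S_+$ lies in $S_{++}$ and is critical.*

*Proof.* We use that $F$ is nondecreasing in each weight, which we assume from now on. Then $\partial\Phi/\partial\theta_\nu\ge\epsilon$. Suppose $\theta_\nu=0$. Replace it by $\delta>0$ and multiply the rest of its block by $(1-(\delta/\rho_\nu)^{p_\nu})^{1/p_\nu}=1-o(\delta)$. The new point is feasible, and $\Phi$ increases by at least $\epsilon\delta-o(\delta)$. So a local maximizer is positive, and the Lagrange condition shows that it is critical. ∎

For $\sigma\ge0$, let $\mathcal C_\sigma$ consist of the zero function and all positive $\varphi\in C^2(\mathbb R^D)$ with

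$$\nabla\varphi\ge0,\qquad\frac{\nabla\varphi\nabla\varphi^T}{\varphi}\preceq\nabla^2\varphi\preceq\sigma\operatorname{diag}(\nabla\varphi). \tag{5}$$

These classes increase with $\sigma$. Nonnegative constants belong to $\mathcal C_0$, and $\theta_\nu=\rho_\nu e^{t_\nu/p_\nu}$ belongs to $\mathcal C_{1/p_\nu}$.

**Lemma 2.** *The class $\mathcal C_\sigma$ is closed under nonnegative linear combinations. If $\varphi\in\mathcal C_\sigma$, $\chi\in\mathcal C_\tau$ and $a\ge1$, then $\varphi\chi\in\mathcal C_{\sigma+\tau}$ and $\varphi^a\in\mathcal C_{a\sigma}$.*

*Proof.* We may assume that the functions are positive. The left matrix inequality in (5) says that $\varphi$ is log-convex. Log-convexity and monotonicity are preserved by sums, products and positive powers. The right inequality is linear in $\varphi$, so only products and powers remain.

Fix $v\in\mathbb R^D$, denote derivatives along $v$ by primes, and put $q_\varphi=\sum_\nu v_\nu^2\,\partial_\nu\varphi/\varphi$. Then (5) gives $(\varphi'/\varphi)^2\le\varphi''/\varphi\le\sigma q_\varphi$. Hence

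$$\frac{(\varphi\chi)''}{\varphi\chi}\le\sigma q_\varphi+2\sqrt{\sigma\tau q_\varphi q_\chi}+\tau q_\chi\le(\sigma+\tau)(q_\varphi+q_\chi)=(\sigma+\tau)q_{\varphi\chi},$$

$$\frac{(\varphi^a)''}{\varphi^a}=a\frac{\varphi''}{\varphi}+a(a-1)\Big(\frac{\varphi'}\varphi\Big)^2\le a^2\sigma q_\varphi=a\sigma\,q_{\varphi^a}.\qquad∎$$

Every $\varphi\in\mathcal C_\sigma$ is convex, so its Bregman divergence

$$B_\varphi(t,\bar t)=\varphi(t)-\varphi(\bar t)-\langle\nabla\varphi(\bar t),t-\bar t\rangle$$

is nonnegative. Exponentials of vectors are taken entrywise. Part (b) below adapts the usual proof of co-coercivity for smooth convex functions [11, §2.1].

**Lemma 3.** *Let $\varphi\in\mathcal C_\sigma$ with $\sigma>0$, and let $t,\bar t,v\in\mathbb R^D$.*

*(a) $\varphi(t+v)\le\varphi(t)+\frac1\sigma\langle\nabla\varphi(t),e^{\sigma v}-\mathbf 1\rangle$, and $\langle\nabla\varphi,\mathbf 1\rangle\le\sigma\varphi$.*

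*(b) $\langle\nabla\varphi(\bar t),v\rangle-\langle\nabla\varphi(t),e^v-\mathbf 1\rangle\le\sigma B_\varphi(t,\bar t)$.*

*(c) If $\varphi(t),\varphi(\bar t)\le C$, then $(\varphi(t)-\varphi(\bar t))^2\le2C\,B_\varphi(t,\bar t)$.*

*Proof.* Assume $\varphi>0$.

(a) In the variables $z=e^{\sigma t}$, with $Z=\operatorname{diag}(z)$, the Hessian of $\varphi$ is

$$\sigma^{-2}Z^{-1}\big(\nabla^2\varphi-\sigma\operatorname{diag}(\nabla\varphi)\big)Z^{-1}\preceq0.$$

The first claim is the tangent inequality for this concave function. The second follows by testing the outer terms of (5) with $\mathbf 1$.

(b) Convexity and (a) give

$$\varphi(\bar t)+\langle\nabla\varphi(\bar t),t+v/\sigma-\bar t\rangle\le\varphi(t+v/\sigma)\le\varphi(t)+\tfrac1\sigma\langle\nabla\varphi(t),e^v-\mathbf 1\rangle.$$

Multiply by $\sigma$ and rearrange.

(c) Put $x=\varphi(\bar t)$ and $y=\varphi(t)$. Log-convexity gives $\langle\nabla\varphi(\bar t),t-\bar t\rangle\le x\ln(y/x)$. Thus $B_\varphi(t,\bar t)\ge x\ln(x/y)-x+y$. This is the Bregman divergence of $x\ln x$, whose second derivative is at least $1/C$ on $(0,C]$. ∎

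For the rest of the section we assume

$$\max_b1/p_b\le\sigma\le1\qquad\text{and}\qquad F_{ir}\in\mathcal C_\sigma\ \text{ for all }i,r. \tag{6}$$

This includes the monotonicity used in Lemma 1. By Lemma 2, $P_g\in\mathcal C_\sigma$ for every $g$.

**Lemma 4.** *There is exactly one critical point $\theta^*\in S_{++}$. It is the only local maximizer of $\Phi$ on $S_+$. With $F^*=F(\theta^*)$, it also maximizes $P_{F^*}$ on $S_{++}$.*

*Proof.* A global maximizer exists by compactness, and it is critical by Lemma 1. Let $\theta^*$ be any critical point. Criticality means that $\partial_\nu P_{F^*}(t^*)=\lambda_be^{t^*_\nu}$ for $\nu\in b$, with suitable numbers $\lambda_b$. Since $\mathcal C_\sigma\subset\mathcal C_1$, Lemma 3(a) gives, for $\theta\in S_{++}$,

$$P_{F^*}(\theta)-P_{F^*}(\theta^*)\le\sum_b\lambda_b\sum_{\nu\in b}\big(e^{t_\nu}-e^{t^*_\nu}\big)=0.$$

This inequality is the sum of the corresponding inequalities for the summands of $P_{F^*}$. For the summand $\epsilon\theta_\nu$ it reads $e^{v/p_\nu}\le1+(e^v-1)/p_\nu$ with $v=t_\nu-t_\nu^*$, which is strict unless $v=0$. So $P_{F^*}(\theta)<P_{F^*}(\theta^*)$ for $\theta\ne\theta^*$.

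Since $L(y,\cdot)$ is convex,

$$\Phi(\theta)-\Phi(\theta^*)\le P_{F^*}(\theta)-P_{F^*}(\theta^*)<0\qquad(\theta\in S_{++},\ \theta\ne\theta^*).$$

Only one point can have this property. Lemma 1 completes the proof. ∎

Write $s^*=s(F^*)$ and $\Lambda(g)=\frac1n\sum_i\ln\sum_re^{g_{ir}}$. Our two error measures are

$$B_g(\theta)=B_{P_g}(t,t^*),\qquad H(g)=\Lambda(g)-\Lambda(F^*)-\langle s^*,g-F^*\rangle_n.$$

The function $H$ is convex and nonnegative, with $H(F^*)=0$. Moreover,

$$B_g(\theta)=\frac1n\sum_{i,r}c_{ir}(g)B_{F_{ir}}(t,t^*)+\epsilon\sum_\nu B_{\theta_\nu}(t,t^*), \tag{7}$$

and every term is nonnegative. We first estimate the update of the weights.

**Lemma 5.** *There is $\sigma_*\in(0,1)$, with $\sigma_*=\sigma$ if $\sigma<1$, such that for all $g$ and all $\theta\in S_{++}$, the point $\theta^+=T_g(\theta)$ satisfies*

$$B_g(\theta^+)+\langle s(g)-s^*,F(\theta^+)-F^*\rangle_n\le\sigma_*B_g(\theta).$$

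*Proof.* By the definition of $T_g$, we have $\partial_\nu P_g(t)=\lambda_be^{t^+_\nu}$ for $\nu\in b$, where now $\lambda_b=\sum_{\mu\in b}\partial_\mu P_g(t)$. For $v=t^*-t^+$ this gives

$$\langle\nabla P_g(t),e^v-\mathbf 1\rangle=\sum_b\lambda_b\sum_{\nu\in b}\big(e^{t^*_\nu}-e^{t^+_\nu}\big)=0.$$

If $\sigma<1$, Lemma 3(b) therefore yields

$$\langle\nabla P_g(t^*),t^*-t^+\rangle\le\sigma_*B_g(\theta). \tag{8}$$

To obtain (8) for $\sigma=1$, write $P_g=Q_g+\epsilon E$ with $E=\sum_\nu\theta_\nu$. Then $Q_g\in\mathcal C_1$ and $E\in\mathcal C_\tau$, where $\tau=\max_b1/p_b<1$. Applying Lemma 3(b) to the two parts bounds the left side of (8) by

$$B_{Q_g}(t,t^*)+\tau\epsilon B_E(t,t^*)=B_g(\theta)-(1-\tau)\epsilon B_E(t,t^*).$$

Put $x=t-t^*$ and $\omega(y)=e^y-1-y$. Lemma 3(a) and direct computation give

$$B_{Q_g}(t,t^*)\le\sum_\nu\partial_\nu Q_g(t^*)\,\omega(x_\nu),\qquad B_E(t,t^*)=\sum_\nu\theta^*_\nu\,\omega(x_\nu/p_\nu).$$

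The numbers $\partial_\nu Q_g(t^*)$ are bounded uniformly in $g$, because $c(g)<2$. Also $x_\nu\le-t_\nu^*$. The ratio $\omega(y)/\omega(y/p_\nu)$ is bounded on $(-\infty,-t^*_\nu]$, since it tends to $p_\nu$ at $-\infty$ and to $p_\nu^2$ at $0$. Hence $B_{Q_g}\le C\epsilon B_E$ for a constant $C$ independent of $g$ and $\theta$. This proves (8) with $\sigma_*=1-(1-\tau)/(1+C)$.

In both cases, (8) and the definition of $B_g$ give

$$B_g(\theta^+)\le P_g(\theta^+)-P_g(\theta^*)+\sigma_*B_g(\theta).$$

Finally, $P_g=P_{F^*}-\langle s(g)-s^*,F\rangle_n$, and $P_{F^*}(\theta^+)\le P_{F^*}(\theta^*)$ by Lemma 4. ∎

The next lemma controls the averaging step. The curvature of the loss is bounded by the same coefficients $c(g)$ that appear in (7), so no lower bound on these coefficients is needed.

**Lemma 6.** *For all $g,g'$, we have $c(g')\le e^{2\|g'-g\|_\infty}c(g)$ entrywise. If $\|\Delta\|_\infty\le M$ and $\beta>0$, then*

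$$H(g+\beta\Delta)\le H(g)+\beta\langle s(g)-s^*,\Delta\rangle_n+\frac{\beta^2}2e^{2\beta M}\langle c(g),\Delta^2\rangle_n,$$

*where $\Delta^2$ is the entrywise square.*

*Proof.* Passing from $g$ to $g'$ multiplies each $s_{iq}$ by at most $e^{2\|g'-g\|_\infty}$. Since $c_{ir}=\delta_{y_ir}+\sum_{q\ne r}s_{iq}$, the first claim follows.

Let $s$ be a positive probability vector and $v\in\mathbb R^K$. For $r\neq q$, the Cauchy–Schwarz inequality and $s_r+s_q\le1$ give $(v_r-v_q)^2\le v_r^2/s_r+v_q^2/s_q$. Thus

$$\sum_rs_rv_r^2-\Big(\sum_rs_rv_r\Big)^2=\sum_{r<q}s_rs_q(v_r-v_q)^2\le\sum_r(1-s_r)v_r^2.$$

The left side is the Hessian form of log-sum-exp. So the second derivative of $H$ at $g'$ in direction $\Delta$ is at most $\langle c(g'),\Delta^2\rangle_n$. Apply Taylor's formula and the first claim. ∎

**Theorem 3.** *Assume (6), and let $F\le M$ on $S_+$. Let $0<\eta\le(1-\sigma_*)/(1+3M)$ and $\beta=\eta/(1-\eta)$. Along the iteration (3), the quantity*

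$$V_k=H(g^k)+\sigma_*\beta\,B_{g^k}(\theta^k)$$

*satisfies $V_{k+1}\le(1-\eta)V_k$. Moreover, the bound of Theorem 1(ii) holds with $\sigma_*$ in place of $\sigma$.*

*Proof.* Let $(\theta,g)$ and $(\theta^+,g^+)$ be consecutive iterates, and put $\Delta=F(\theta^+)-F^*$. All entries of $g$, $F(\theta^+)$ and $F^*$ lie in $[0,M]$. Hence $\|\Delta\|_\infty\le M$ and $\|g^+-g\|_\infty\le\eta M\le\beta M$. Combining (7) with Lemma 3(c) and with Lemma 6, we get

$$\langle c(g),\Delta^2\rangle_n\le2M\,B_g(\theta^+),\qquad B_{g^+}(\theta^+)\le e^{2\beta M}B_g(\theta^+). \tag{9}$$

Since $g^+=(1-\eta)(g+\beta\Delta)+\eta F^*$, convexity gives $H(g^+)\le(1-\eta)H(g+\beta\Delta)$. By Lemma 6 and (9),

$$H(g^+)\le(1-\eta)H(g)+\eta\langle s(g)-s^*,\Delta\rangle_n+\eta\beta Me^{2\beta M}B_g(\theta^+).$$

Add $\eta$ times the inequality of Lemma 5. The cross terms cancel, leaving

$$H(g^+)+\eta\big(e^{-2\beta M}-\beta M\big)e^{2\beta M}B_g(\theta^+)\le(1-\eta)\big[H(g)+\sigma_*\beta B_g(\theta)\big].$$

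The condition on $\eta$ implies

$$\eta\big(e^{-2\beta M}-\beta M\big)\ge\eta(1-3\beta M)=\beta(1-\eta-3\eta M)\ge\beta\sigma_*.$$

Together with the second inequality in (9), this proves $V_{k+1}\le(1-\eta)V_k$.

Now apply Lemma 3(c) to the functions $\theta_\nu$ in (7):

$$\|\theta^k-\theta^*\|_2^2\le\frac{2\bar\rho}\epsilon B_{g^k}(\theta^k)\le\frac{2\bar\rho}\epsilon(1-\eta)^k\Big[B_{g^0}(\theta^0)+\frac{H(g^0)}{\sigma_*\beta}\Big].$$

Here $\beta\ge\eta$, and $H(g^0)\le2M$ because $\Lambda$ is 1-Lipschitz for $\|\cdot\|_\infty$. On $S_+$ we have $0\le P_{g^0}\le KM+\epsilon D\bar\rho$, and $t^*-t^0\le\kappa\mathbf 1$. The second claim of Lemma 3(a) then gives

$$B_{g^0}(\theta^0)\le P_{g^0}(\theta^0)+\kappa\langle\nabla P_{g^0}(t^*),\mathbf 1\rangle\le(KM+\epsilon D\bar\rho)(1+\kappa).\qquad∎$$

## 4 Application to Neural Networks

It remains to verify (6). Lemma 2 allows us to do this one layer at a time.

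**Lemma 7.** *For the network of Section 2, $F$ is $C^1$ on $\mathbb R^D_+$, and $F_{ir}\in\mathcal C_\sigma$ with $\sigma$ as in (2).*

*Proof.* The first claim holds because all activation exponents are at least one. Put $\sigma_0=0$ and $\sigma_j=a_j(\sigma_{j-1}+1/p_j)$. For a fixed input, the entries of $h^{(0)}$ are nonnegative constants and so belong to $\mathcal C_0$. If the entries of $h^{(j-1)}$ belong to $\mathcal C_{\sigma_{j-1}}$, Lemma 2 gives

$$\sum_mu^{(j)}_{lm}h^{(j-1)}_m\in\mathcal C_{\sigma_{j-1}+1/p_j},\qquad\text{and hence}\qquad h^{(j)}_l\in\mathcal C_{\sigma_j}.$$

One more application gives $F_{ir}\in\mathcal C_{\sigma_N+1/p_w}=\mathcal C_\sigma$. ∎

*Proof of Theorem 1.* By (2), $\sigma\ge1/p_b$ for every block, so Lemma 7 gives (6). Part (i) is Lemma 4. Parts (ii) and (iii) follow from Theorem 3. ∎

### 4.1 Networks beyond the threshold

The construction uses two disjoint paths through the network. A very large input sees essentially only the nonlinear path, and a very small input only the linear one.

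*Proof of Theorem 2.* (i) Take $d=1$, $\alpha^{(j)}=(a_j,1)$ and $\rho_j=1$. Put $\bar a=a_1\cdots a_N$ and

$$\Pi_1=\prod_{j=1}^N\big(u^{(j)}_{11}\big)^{a_j\cdots a_N},\qquad\Pi_2=u^{(1)}_{21}\prod_{j=2}^Nu^{(j)}_{22}.$$

As $X\to\infty$, uniformly in the feasible hidden weights,

$$X^{-\bar a}h^{(N)}(X)\to(\Pi_1,0),\qquad X\,h^{(N)}(1/X)\to(0,\Pi_2). \tag{10}$$

This follows by induction over the layers, using $a_j>1$. For the input $X$, the second unit of layer $j$ is $O(X^{a_1\cdots a_{j-1}})=o(X^{a_1\cdots a_j})$. For the input $1/X$, the first unit is $O(X^{-a_j})=o(1/X)$.

For each of the $K$ labels, take one sample with input $X$ and $J=\lceil X^{\bar a+1}/2\rceil$ samples with input $1/X$. Let $\rho_w=X^{-\bar a-1}$ and write $w_r=\rho_w\hat w_r$. The feasible set of $\hat\theta=(\hat w,u)$ does not depend on $X$. The outputs are $O(X^{-1})$ on the large input and $O(X^{-\bar a-2})$ on the small one. Also,

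$$\frac1K\sum_yL(y,f)=\ln K+O(\|f\|^2)\qquad\text{as }f\to0.$$

Let $\Phi_0$ be the objective with $\epsilon=0$. By (10), uniformly in $\hat\theta$,

$$X(1+J)(\Phi_0+\ln K)\ \longrightarrow\ \Phi_\infty=\sum_{r=1}^K\Big(\hat w_{r1}\Pi_1+\tfrac12\hat w_{r2}\Pi_2\Big).$$

Putting all weight on the first path gives $\Phi_\infty=K$.

Let $\nu(b)$ be the coordinate of block $b$ that lies on the second path, and put $\delta=\max_b\big(1-\hat\theta_{\nu(b)}^{\,p_b}\big)$. At $\delta=0$ we have $\Phi_\infty=K/2$. In general, each weight $\hat\theta_\nu$ on the first path is at most $\delta^{1/p_\nu}$, so $\hat w_{r1}\Pi_1\le\delta^\sigma$. With $\bar p=\max_bp_b$, at least one $r$ satisfies $\hat w_{r2}\Pi_2\le(1-\delta)^{1/\bar p}\le1-\delta/\bar p$. Therefore

$$\Phi_\infty\le\frac K2+K\delta^\sigma-\frac\delta{2\bar p}.$$

Since $\sigma>1$, there is $\delta_0\in(0,1)$ for which the right side is below $K/2$ on $(0,\delta_0]$.

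Choose $X$ large and then $\epsilon$ small. By uniform convergence, the maximum of $\Phi$ on the compact set $\{\delta\le\delta_0\}$ is attained in the relatively open set $\{\delta<\delta_0\}$, and it is smaller than the value on the first path. This gives a local maximizer that is not global. By Lemma 1 it is positive and critical, so iteration (3) started there never moves.

(ii) Take $d=1$, two linear hidden units, unit radii and one sample with $x=1$. The problem is invariant under exchanging the hidden units. A unique maximizer would therefore have $w_{rl}=2^{-1/p_w}$ and $u_l=2^{-1/p_1}$, with value $-\ln K+K2^{1-\sigma}+O(\epsilon)$. Concentrating all weight on one unit gives $-\ln K+K+O(\epsilon)$, which is larger for small $\epsilon$. ∎

## 5 Examples

We first show that the larger range changes how well the optimal network can fit the data. Under (4), its loss stays close to $\ln K$, the loss of uniform guessing.

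**Proposition 1.** *(a) If (4) holds, then at any critical point every sample has loss at least $\ln K-\frac{\ln4}{2K-1}>0$.*

*(b) Let $N=d=1$, $\sigma<1$ and $n_1\ge n$, with distinct activation exponents. Let the inputs be distinct and positive, with arbitrary labels that are not all equal. For every $\tau>0$, the average loss at $\theta^*$ is below $\tau$ if $\rho_w$ is large enough and $\epsilon$ is then chosen small enough.*

*Proof.* (a) Let $\Gamma=\max_{i,r,q}(F_{ir}-F_{iq})$ and $C=4e^\Gamma$. Then $\frac12e^{-\Gamma}\le c_{ir}\le2$. So the gradients of $\Phi$ with respect to $w_r$ and $w_q$ agree entrywise up to a factor $C$. At a critical point, $w_r$ is the normalized $1/(p_w-1)$-th power of its gradient. Hence $w_q\ge C^{-2/(p_w-1)}w_r$, and

$$\Gamma\le M\big(1-C^{-2/(p_w-1)}\big)\le\frac{2M\ln C}{p_w-1}\le\frac{\ln4+\Gamma}{2K}.$$

Thus $\Gamma\le\ln4/(2K-1)$, and every loss is at least $\ln K-\Gamma$.

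(b) Put $\bar h(u)=\frac1n\sum_ih^{(1)}(x^i)$. Let $(\hat w,u)\ge0$ maximize $\langle\hat w,\bar h(u)\rangle$ subject to $\|\hat w\|_{p_w}=1$ and $\|u\|_{p_1}=\rho_1$, and call the maximum $\Psi$. This maximizer is positive. Indeed, if $\hat w_lu_l=0$, moving a fraction $\delta$ of the $p_b$-th power mass of both blocks to unit $l$ would gain at least a constant times $\delta^\sigma$ and lose only $O(\delta)$. By the Lagrange condition, $\bar h$ is proportional to $\hat w^{p_w-1}$.

The generalized Vandermonde matrix $((x^i)^{\alpha_l})$ has rank $n$. Let $\pi_r$ be the relative frequency of class $r$. For any $\lambda>0$ we can therefore choose vectors $v_r$ with

$$\langle v_r,h^{(1)}(x^i)\rangle=\lambda(\delta_{y_ir}-\pi_r)\qquad\text{for all }i.$$

Averaging over $i$ gives $\langle v_r,\bar h\rangle=0$, so $v_r$ is tangent to the sphere at $\hat w$. For large $\rho_w$, normalization thus yields feasible weights $w_r=\rho_w\hat w+v_r+O(1/\rho_w)$.

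These weights have margins at least $\lambda/n-O(1/\rho_w)$. Their average total output is $K\rho_w\Psi+O(1/\rho_w)$, while that of $\theta^*$ is at most $K\rho_w\Psi$. Comparing the two values of $\Phi$, the average loss at $\theta^*$ is at most

$$Ke^{-\lambda/n}+O(1/\rho_w)+\epsilon D\bar\rho.$$

Choose $\lambda$, then $\rho_w$, then $\epsilon$. ∎

Finally, we explain why the iteration was changed. The map $G^\Phi$ of [5] raises $\partial\Phi/\partial\theta_\nu$ to the power $1/(p_\nu-1)$ and rescales each block to its radius. The optimum can be an unstable fixed point of this map, however small $\sigma$ is.

**Proposition 2.** *Let $N=d=1$, $K=2$, $\alpha=(a,1)$ with $a>1$, $\rho_1=1$ and $\sigma\le1$. Fix $\epsilon>0$, and take the inputs $1$ and $2$, each with both labels. The derivative of $G^\Phi$ at $\theta^*$ has an eigenvalue that tends to $-\infty$ as $\rho_w\to\infty$.*

*Proof.* By uniqueness and symmetry, $\theta^*=(\rho_w\hat w,\rho_w\hat w,u)$. With $\mu_l=(1+2^{\alpha_l})/2$, the derivatives at this point are

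$$\gamma_l:=\frac{\partial\Phi}{\partial w_{1l}}=\mu_lu_l^{\alpha_l}+\epsilon,\qquad\frac1{\rho_w}\frac{\partial\Phi}{\partial u_l}=2\hat w_l\mu_l\alpha_lu_l^{\alpha_l-1}+\frac\epsilon{\rho_w}.$$

Both are bounded above for $\rho_w\ge1$. Criticality gives a uniform positive lower bound first for $\hat w_l^{p_w-1}$, and then for $u_l^{p_1-\alpha_l}$. Since $p_1>a$, all $\hat w_l$ and $u_l$ stay bounded away from zero.

Choose a unit vector $v\in\mathbb R^2$ with $\sum_l\hat w_l^{p_w}v_l=0$. Perturb $w_{1l}$ by $\rho_w\hat w_lv_l$ and $w_{2l}$ by its negative, keeping $u$ fixed. This direction spans the tangent vectors that are odd under exchange of the classes. Since $G^\Phi$ commutes with that exchange, it is an eigenvector, with some eigenvalue $\lambda$.

Put $Q(x)=\sum_l\hat w_lv_l(u_lx)^{\alpha_l}$. To first order, the softmax probability of class 1 changes by $\rho_wQ(x)/2$. Differentiating $\ln G^\Phi_{w_{1l}}$ gives

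$$\lambda v_l=-\frac{\rho_w}{4(p_w-1)\gamma_l}\sum_{x\in\{1,2\}}Q(x)(u_lx)^{\alpha_l}+\text{const},$$

with a constant independent of $l$. Multiply by $\hat w_l\gamma_lv_l$ and sum over $l$. The constant drops out because $\hat w_l\gamma_l$ is proportional to $\hat w_l^{p_w}$. We obtain

$$\lambda=-\frac{\rho_w\,\big(Q(1)^2+Q(2)^2\big)}{4(p_w-1)\sum_l\hat w_l\gamma_lv_l^2}.$$

The denominator is bounded. Since $a\neq1$, the matrix $(x^{\alpha_l})_{x,l\in\{1,2\}}$ is invertible, so $Q(1)^2+Q(2)^2$ is bounded away from zero. ∎
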